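# Counting the Neurons Behind an Information Bottleneck in Gaussian-Noise Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Information bottleneck penalties are used for pruning on the premise that a network which transmits little information needs few neurons. We determine how far this premise holds for fully connected feedforward networks with independent multiplicative or additive Gaussian noise at each neuron. Widths, weights, and activation functions are arbitrary. At fixed depth $L$ and output dimension, a total inter-layer mutual information $\mathcal I$ allows pruning to $\exp(O(\mathcal I/\varepsilon+\log(2/\varepsilon)))$ neurons with average total variation error $\varepsilon$. The usual variational bound $\mathcal K$ allows pruning to $O((1+\mathcal K/\varepsilon^2)^L)$ neurons in expectation. If each neuron's divergence is maximized over inputs instead of averaged, the expected size becomes linear in the cost, at any depth and with no error, provided that neurons may be replaced by thresholded copies. For $\pm1$ activations no copies are needed: a VIBNet is then exactly a mixture of deterministic subnetworks, whose mean size is at most seven times its penalty plus the output dimension. Examples show that exponential, degree-$L$, and linear growth are each necessary.

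## 1. Introduction

The word compression has two meanings in deep learning. In the information bottleneck literature, a layer is compressed when it retains few bits about its input (Tishby & Zaslavsky, 2015). In deployment, a network is compressed when it has few neurons. Dai et al. (2018) use the first kind to obtain the second. They start from the mutual information between adjacent layers, pass to a variational upper bound, and discard one term of that bound. The resulting method, VIBNet, attaches a Gaussian gate to each neuron and penalizes $\sum\log(1+\alpha)$, where $\alpha$ is the signal-to-noise ratio of the gate.

VIBNet prunes well in practice, but its analysis leaves the premise open. It treats neurons that carry no information at all, and minimizers of a quadratic surrogate of the loss. A real network might spread a few bits over a million neurons, each negligible alone, and later layers might amplify whatever error pruning introduces. It is not evident that an information budget limits the number of necessary neurons at all.

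In this paper we show that it does, and that the rate depends sharply on how information is measured. Throughout, networks are fully connected and layered, with Gaussian noise at the neurons. Pruning may rescale the surviving neurons and shift biases. We assume nothing about weight norms, smoothness, input dimension, or how the network was trained. There are three contributions:

1. At fixed depth, accuracy, and output dimension, inter-layer mutual information guarantees a subnetwork of exponential size. This covers ReLU VIBNets, and exponential size is sometimes necessary.

2. In the same setting, the variational bound guarantees expected size polynomial of degree $L$, and this degree is optimal. A given value of the bound therefore certifies far more than the same value of the mutual information it approximates.

3. The worst-case version of the variational bound guarantees linear expected size with no error at any depth, if thresholded copies of neurons are allowed. For $\pm1$ activations ordinary subnetworks suffice, and the VIBNet energy dominates an $\ell_0$-regularized energy.

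## 2. Related Compression Work

Many pruning guarantees control how perturbations propagate, through noise-stability parameters (Arora et al., 2018) or data-dependent sensitivities (Baykal et al., 2019). Isik et al. (2021) apply rate-distortion theory to the weights. Wang et al. (2026) compress fixed analytic networks to width $O(\log^d(1/\varepsilon))$ in effective input dimension $d$. Goldfeld et al. (2019) relate mutual information in noisy networks to clustering of the representations, and Zhou et al. (2021) use information contraction to bound the size of noisy binary networks from below.

Two earlier results are closest to ours. Vaintrob & Hänni (2026) subsample mean-field Bayesian networks with bounded Lipschitz activations, replacing unimportant directions by fresh noise. Their width is polynomial, of degree $O(L)$, in the input dimension and an entropy budget on the *weights*. Our budgets concern the *activations*. Ben-David & Blais (2020), using an inequality of Samorodnitsky (2016), show that many weak nonadaptive queries to a Boolean input can be replaced by proportionally few exact ones. That replacement requires a new, unrestricted decoder, whereas pruning must keep the downstream weights. The analogous statement for relations is false (Gavinsky et al., 2019), so one cannot expect to reproduce an entire noisy layer.

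Our proofs borrow several tools. These are the affinity bound on mutual information of Haussler & Opper (1997), Maurey's sampling argument (Pisier, 1981), and dithered simulation of Gaussian noise (Wilson, 2000; Agustsson & Theis, 2020). The construction behind our linear bound draws on absorbed random walks (Lovett & Meka, 2015) and on barrier methods for matrix sparsification (Batson et al., 2012; Cohen et al., 2016). We use them to preserve a family of distributions exactly.

## 3. Model Development

Let $\boldsymbol h_0=\boldsymbol x$ be drawn from any data distribution. For $i=1,\dots,L$, set

$$\boldsymbol u_i=\boldsymbol W_i\boldsymbol h_{i-1}+\boldsymbol b_i,\qquad h_{i,j}=(\mu_{i,j}+\sigma_{i,j}g_{i,j})\,f_{i,j}(u_{i,j})+\nu_{i,j}g'_{i,j}. \tag{1}$$

The $g_{i,j}$ and $g'_{i,j}$ are independent standard Gaussians, and the activations $f_{i,j}$ are arbitrary measurable functions. The output is $\boldsymbol u_{L+1}=\boldsymbol W_{L+1}\boldsymbol h_L+\boldsymbol b_{L+1}\in\mathbb R^{d_y}$. Taking $\nu=0$ gives VIBNet, while $\sigma=0$ gives the additive model of Goldfeld et al. (2019).

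Assign each neuron any nondegenerate Gaussian reference distribution $q_{i,j}$, and write $D_{i,j}(u)=\mathbb{KL}[p(h_{i,j}\mid u_{i,j}=u)\,\|\,q_{i,j}]$. We compare three costs, measured in nats:

$$\mathcal I=\sum_i I(\boldsymbol h_i;\boldsymbol h_{i-1})\ \le\ \mathcal K=\sum_{i,j}\kappa_{i,j}\ \le\ \mathcal K_\infty=\sum_{i,j}\sup_uD_{i,j}(u), \tag{2}$$

where $\kappa_{i,j}=\mathbb ED_{i,j}(u_{i,j})$. The first is the starting point of Dai et al. (2018), and the second is their variational bound. For $\nu=0$, $\sigma>0$, and optimal centered references, they show that $2\mathcal K=\mathcal P+\Psi$, where

$$\mathcal P=\sum_{i,j}\log(1+\alpha_{i,j}),\qquad \alpha_{i,j}=\frac{\mu_{i,j}^2}{\sigma_{i,j}^2},\qquad \Psi=\sum_{i,j}\left(\log\mathbb Ef_{i,j}^2-\mathbb E\log f_{i,j}^2\right). \tag{3}$$

VIBNet penalizes $\mathcal P$ and omits $\Psi$. For $\pm1$ activations nothing is omitted, and $\mathcal P=2\mathcal K=2\mathcal K_\infty$.

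A *subnetwork* keeps some hidden neurons and the weights between them. Each kept neuron outputs $z_{i,j}f_{i,j}(u_{i,j})$ for a constant gate $z_{i,j}$, and all biases may change. A subnetwork is therefore deterministic.

A *thresholded subnetwork* may also contain thresholded copies of neurons. A copy inherits the neuron's incoming and outgoing weights and has its own gate and bias. Its activation is $+1$ or $-1$ according to whether $f_{i,j}(u)$ lies in a given half-line. For monotone $f_{i,j}$, this is an ordinary threshold unit. In both cases $N$ denotes the total number of hidden units, copies included.

A random network $\mathsf N$, drawn independently of the data, is an *$\varepsilon$-simulation* of (1) if

$$\mathbb E_{\boldsymbol x}\,\mathrm{TV}\big(\text{law of }\mathsf N(\boldsymbol x),\ p(\boldsymbol u_{L+1}\mid\boldsymbol x)\big)\le\varepsilon .$$

It is *exact* if the two laws agree for every input. An $\varepsilon$-simulation changes the expected risk by at most $\varepsilon$ for every loss with values in $[0,1]$. An exact simulation preserves it for every nonnegative loss, including cross-entropy.

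## 4. Reduced Size via Average Information

We begin with mutual information itself.

**Proposition 1** *For each $L$ there is a constant $C_L$ with the following property. If $\mathcal I<\infty$ and $0<\varepsilon<1$, then (1) has an $\varepsilon$-simulation by subnetworks, all supported on one set of at most*

$$\exp\left(C_L\left[\frac{\mathcal I}{\varepsilon}+\log\frac{2d_y}{\varepsilon}\right]\right) \tag{4}$$

*neurons. In particular, for any loss in $[0,1]$, some subnetwork of this size has risk at most $\varepsilon$ above that of (1).*

If some layer has $I(\boldsymbol h_i;\boldsymbol h_{i-1})\le2\varepsilon^2$, then data processing and Pinsker's inequality show that a random constant is already an $\varepsilon$-simulation. Otherwise $L\le\mathcal I/(2\varepsilon^2)$. So the number of necessary neurons is bounded by a function of $\mathcal I$, $\varepsilon$, and $d_y$ alone.

The exponential dependence reflects the fact that a one-hot code occupies $n$ neurons with only $\log n$ nats. The variational bound charges each neuron separately, and it gives a much better rate.

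**Proposition 2** *If $\mathcal K<\infty$ and $\varepsilon>0$, then (1) has an $\varepsilon$-simulation by subnetworks with*

$$\mathbb EN\le d_y\left(1+144L\mathcal K/\varepsilon^2\right)^L. \tag{5}$$

The rule behind (5) is simple. Working backwards from the output, keep each neuron with probability proportional to $\kappa_{i,j}$, capped at one. A deleted neuron is replaced by a draw from its reference distribution, which is absorbed into the next biases.

Section 6 shows that the exponent $L$ is optimal. The example uses neurons that are almost always uninformative but occasionally decisive. We show next that without such neurons the dependence on depth disappears.

## 5. Analysis of the Worst-Case Bound

**Proposition 3** *There is an absolute constant $C$ such that every network (1) has an exact simulation by thresholded subnetworks with*

$$\mathbb EN\le C\sum_{i,j}\min\{1,\sup_uD_{i,j}(u)\}+d_y\ \le\ C\mathcal K_\infty+d_y. \tag{6}$$

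*More generally, given cutoffs $c_{i,j}\in[0,\infty]$, it has a $\sqrt\Delta$-simulation by thresholded subnetworks with*

$$\mathbb EN\le C\sum_{i,j}\min\{1,c_{i,j}\}+d_y,\qquad\text{where }\ \Delta=\sum_{i,j}\mathbb E\big[D_{i,j};\,D_{i,j}>c_{i,j}\big]. \tag{7}$$

For example, consider a tanh network with additive noise. Whatever its width and depth, it is exactly a mixture of deterministic networks with $O(\sum\log(1+\mu_{i,j}^2/\nu_{i,j}^2))+d_y$ units on average.

For $\pm1$ activations, the copies can be avoided and the constant is small.

**Proposition 4** *Suppose that $\nu=0$, all $\sigma_{i,j}>0$, and all activations take values in $\{-1,1\}$. Then (1) has an exact simulation by subnetworks with*

$$\mathbb EN\le7\mathcal P+d_y\qquad\text{and}\qquad\mathbb E\,2^N\le2^{d_y}e^{45\mathcal P}. \tag{8}$$

Let $R$ be the risk of (1) under a nonnegative loss. With a common trade-off parameter $\gamma$, the VIBNet energy is $LR+\gamma\mathcal P$. Averaging over the simulation shows that some deterministic subnetwork $\mathsf N$ satisfies

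$$L\,R(\mathsf N)+\tfrac{\gamma}{7}(N-d_y)\ \le\ LR+\gamma\mathcal P .$$

For these activations, then, the VIBNet energy bounds an $\ell_0$-regularized energy at every parameter value, whether or not training has converged. Similarly, Markov's inequality gives a subnetwork with $N\le65\mathcal P+d_y+\log_2(1/\varepsilon)$ and risk at most $R/(1-\varepsilon)$.

Both propositions rest on the following fact about one layer.

**Lemma 5** *Let $\boldsymbol w_1,\dots,\boldsymbol w_n\in\mathbb R^m$, $\boldsymbol v\in\mathbb R^n$, and $K=\sum_j\log(1+v_j^2)$. There is a random pair $(\boldsymbol z,\boldsymbol\zeta)\in\mathbb R^n\times\mathbb R^m$ such that, for every $\boldsymbol s\in\{-1,1\}^n$,*

$$\sum_jz_js_j\boldsymbol w_j+\boldsymbol\zeta\ \sim\ \mathcal N\Big(\sum_jv_js_j\boldsymbol w_j,\ \sum_j\boldsymbol w_j\boldsymbol w_j^\top\Big). \tag{9}$$

*Moreover, $\mathbb E\|\boldsymbol z\|_0\le4.5K+0.35m$ and $\mathbb E\,4^{\|\boldsymbol z\|_0}\le2^me^{45K}$.*

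The idea is to let the randomness of pruning stand in for the noise that the network already has. Each gate follows a Brownian motion, and its neuron is deleted if the gate reaches zero. Since $s_j^2=1$, the variance spent in this way does not depend on the input, and the unspent variance can be placed in the bias. Because the coefficient of $m$ is below one, the layer sizes can be summed without loss in depth.

Finally, (7) yields depth-free guarantees for the costs that are used in training.

**Corollary 6** *The following hold for simulations by thresholded subnetworks.*

*(a) In the setting of (3), with any activations and $\Psi<\infty$, there is a $\sqrt\Psi$-simulation with $\mathbb EN\le C\mathcal P+d_y$.*

*(b) Suppose that $\mathcal K<\infty$, $A\ge1$, and $\mathbb E\exp(D_{i,j}/(A\kappa_{i,j}))\le2$ whenever $0<\kappa_{i,j}<1$. Then there is an $\varepsilon$-simulation with $\mathbb EN\le2CA\mathcal K\log(2+2A\mathcal K/\varepsilon^2)+d_y$.*

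By part (a), the term that VIBNet keeps controls size, and the term it omits controls error. Part (b) applies, for instance, to ReLU networks with additive noise and references $\mathcal N(0,\nu_{i,j}^2)$, when each activation is sub-Gaussian at the scale of its own root mean square.

## 6. Examples and Discussion

### 6.1 Lower Bounds

**Proposition 7** *There are networks (1) with $\nu=0$ and $d_y=1$, and data distributions, with the following properties. The lower bounds hold even for thresholded subnetworks.*

*(a) For any $L\ge1$, $B\ge4L$, and $0<\varepsilon\le1/8$, one has $\mathcal I\le B$, while every $\varepsilon$-simulation has $\mathbb EN\ge\frac1{16}e^{B/(16\varepsilon)}$.*

*(b) For any integers $L\ge1$ and $r\ge2$, one has $\mathcal K=O(L^4r\log r)$ and $\mathcal P=0$, while every $\frac15$-simulation has $\mathbb EN\ge r^L/4$.*

*(c) For all large odd $n$, with $L=1$ and sign activations, one has $\mathcal P=2\mathcal K_\infty=n\log10$, while every $\frac1{100}$-simulation has $\mathbb EN\ge n/4$.*

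At fixed depth, output dimension, and small error, the worst-case number of units therefore grows as follows.

| Cost | Sufficient | Necessary |
|---|---|---|
| Mutual information $\mathcal I$ | $e^{O(\mathcal I)}$ | $e^{\Omega(\mathcal I)}$ |
| Variational bound $\mathcal K$ | $O(\mathcal K^L)$ | $\Omega((\mathcal K/\log\mathcal K)^L)$ |
| Worst-case bound $\mathcal K_\infty$ (copies allowed) | $O(\mathcal K_\infty)$ | $\Omega(\mathcal K_\infty)$ |

Example (b) also shows that $\mathcal P$ alone cannot control size for general activations. It passes its signal through the noise variance, a mechanism observed by Neklyudov et al. (2019).

### 6.2 Discussion

Our guarantees compare pruned networks with the stochastic network that is trained. They do not analyze the deployment rule of Dai et al. (2018), which thresholds $\alpha$ and replaces gates by their means. A fixed threshold cannot work at all parameter values: splitting a sign neuron into $n$ clones with ratio $\alpha/n$ preserves the output law, yet eventually puts every clone below the threshold.

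For ReLU with purely multiplicative noise, the atom at zero typically makes $\mathcal K$ infinite, so only Proposition 1 is informative. We have not treated convolutional channels or skip connections, and we have not optimized $C_L$, which is exponential in $L$.

## Appendix A. Preliminaries

**Backward replacement.** All constructions process the layers in the order $L,\dots,1$. Suppose that $m$ units remain in layer $i+1$, with $m=d_y$ when $i=L$. If $m=0$, delete all earlier layers. Otherwise layer $i$ affects the output only through $\sum_jh_{i,j}\boldsymbol w_j$, where $\boldsymbol w_j\in\mathbb R^m$ is column $j$ of $\boldsymbol W_{i+1}$ restricted to the remaining rows.

We replace this vector by $\sum_jz_jf_{i,j}(u_{i,j})\boldsymbol w_j+\boldsymbol\zeta$, drawing $(\boldsymbol z,\boldsymbol\zeta)$ with fresh randomness. Then we absorb $\boldsymbol\zeta$ into the bias and delete the neurons with $z_j=0$.

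The earlier layers are still intact, so $\boldsymbol h_{i-1}$ has its original law and is independent of the choices already made. By data processing and convexity, the step adds an error of at most the expected total variation distance between the laws of the two vectors given $\boldsymbol h_{i-1}$. If these laws always agree, the step is exact.

**Gaussian comparison.** Whenever $\boldsymbol I+\boldsymbol E\succeq0$,

$$\mathrm{TV}\big(\mathcal N(\boldsymbol d,\boldsymbol I+\boldsymbol E),\mathcal N(\boldsymbol 0,\boldsymbol I)\big)\le2\big(\|\boldsymbol d\|^2+\|\boldsymbol E\|_F^2\big)^{1/2}. \tag{10}$$

This is trivial if $\|\boldsymbol E\|_F>1/2$. Otherwise the KL divergence is at most $(\|\boldsymbol d\|^2+\|\boldsymbol E\|_F^2)/2$, and Pinsker's inequality applies.

**Normalization.** An affine change of a neuron's output can be absorbed into its gate and the next biases. In Appendices C and E we therefore take $q_{i,j}=\mathcal N(0,1)$. Given the activation value $t=f_{i,j}(u)$, the output then has law $\mathcal N(a(t),s(t)^2)$, where $a$ is affine and $s\ge0$ is nondecreasing in $|t|$. Also,

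$$2D=a^2+\phi(s),\qquad\phi(s)=s^2-1-\log s^2\ge(s-1)^2. \tag{11}$$

## Appendix B. Proof of Proposition 1

Fix a layer with $n$ neurons. Put $I=I(\boldsymbol h_i;\boldsymbol h_{i-1})$ and $\delta=\varepsilon/(3L)$. Let $\theta=(a_j,s_j)_{j\le n}$ list the conditional means and standard deviations of $\boldsymbol h=\boldsymbol h_i$ given $\boldsymbol h_{i-1}$. Let $P_\theta$ be the corresponding product Gaussian, which may be degenerate. Then $I=I(\theta;\boldsymbol h)$.

**Finding centers.** Define $\beta(\theta,\theta')=\int\sqrt{dP_\theta\,dP_{\theta'}}\in[0,1]$, and let $\bar\beta(\theta)$ be its average over an independent copy $\theta'$. Let $k$ be the density of $(\theta,\boldsymbol h)$ with respect to the product of its marginals. If $\theta$ and $\tilde\theta$ are conditionally i.i.d. given $\boldsymbol h$, then

$$\bar\beta(\theta)=\mathbb E\big[k(\theta,\boldsymbol h)^{-1/2}k(\tilde\theta,\boldsymbol h)^{-1/2}\,\big|\,\theta\big].$$

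Jensen's inequality gives $\mathbb E\log(1/\bar\beta)\le I$.

Set $b=e^{-I/\delta}/2$. By Markov's inequality, $\bar\beta(\theta)\ge2b$ with probability at least $1-\delta$. For such $\theta$, an independent $\theta'$ satisfies $\beta(\theta,\theta')\ge b$ with probability at least $b$. Sampling independent copies therefore shows that there are $M=\lceil b^{-1}\log(1/\delta)\rceil$ fixed centers such that, with probability at least $1-2\delta$, some center $\theta'$ has $\beta(\theta,\theta')\ge b$. Call such a $\theta$ *covered*, and assign it to the first such center.

**Deviation from a center.** Let $\theta$ be covered, with center $\theta'=(a_j',s_j')_j$. If $s'_j=0$, positivity of $\beta$ forces $s_j=0$ and $a_j=a_j'$, and we put $r_j=1$ and $d_j=0$. Otherwise $s_j>0$, and we put $r_j=s_j/s'_j$ and $d_j=(a_j-a_j')/s_j'$. The formula for the affinity of two Gaussians gives

$$\prod_j\Big(1+\frac{(r_j-1)^2}{2r_j}\Big)\cdot\exp\Big(\sum_j\frac{d_j^2}{2(1+r_j^2)}\Big)=\beta^{-2}\le b^{-2}.$$

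Hence $b^2/2\le r_j\le2b^{-2}$ and $1+r_j^2\le4b^{-4}$. Moreover, $\sum_j(r_j-1)^2/(2r_j)$ and $\sum_jd_j^2/(2(1+r_j^2))$ are each at most $b^{-2}$. It follows that

$$\sum_j\big[d_j^2+(r_j^2-1)^2\big]\le40b^{-8}. \tag{12}$$

**Sparsifying.** For each center let $\boldsymbol\Sigma'=\sum_js_j'^2\boldsymbol w_j\boldsymbol w_j^\top$ and $\boldsymbol p_j=\boldsymbol\Sigma'^{-1/2}(s_j'\boldsymbol w_j)$, inverting on the range of $\boldsymbol\Sigma'$. Then $\|\boldsymbol p_j\|\le1$ and $\sum_j\|\boldsymbol p_j\|^2\le m$. Define

$$Y_j(\theta)=\big(d_j\boldsymbol p_j,\ (r_j^2-1)\boldsymbol p_j\boldsymbol p_j^\top\big)$$

for covered $\theta$, and $Y_j(\theta)=0$ otherwise. Regard $Y_j$ as an element of the $L^2$ space built from the Euclidean and Frobenius norms. Bound $\|\boldsymbol p_j\|^2$ by its sum over all centers. Cauchy–Schwarz and (12) then give

$$\Omega:=\sum_j\|Y_j\|\le(40b^{-8}Mm)^{1/2}.$$

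Consider the polytope of vectors $\boldsymbol c\ge0$ that satisfy $\sum_jc_j=n$, $\sum_jc_j\|Y_j\|=\Omega$, and, for every center,

$$\sum_j(c_j-1)a_j'\boldsymbol w_j=0,\qquad\sum_j(c_j-1)s_j'^2\boldsymbol w_j\boldsymbol w_j^\top=0. \tag{13}$$

There are at most $4Mm^2$ equations, so each vertex has at most that many nonzero entries. The all-ones vector lies in the polytope and is thus the mean of a random vertex. Every vertex satisfies $\|\sum_jc_jY_j\|\le\Omega$. Averaging $T$ independent vertices shows that some $\boldsymbol c$ in the polytope has

$$\|\boldsymbol c\|_0\le4TMm^2,\qquad\Big\|\sum_j(c_j-1)Y_j\Big\|\le\Omega/\sqrt T .$$

**Replacing the layer.** Replace neuron $j$ by $(c_j\mu_j+\sqrt{c_j}\sigma_jg_j)f_j+\sqrt{c_j}\nu_jg_j'$, drawing the noise once. Its conditional law is $\mathcal N(c_ja_j,c_js_j^2)$.

For covered $\theta$, (13) shows that the old and new Gaussian vectors are supported on a common translate of the range of $\boldsymbol\Sigma'$. After whitening by $\boldsymbol\Sigma'$, their means and covariances differ by $\sum_j(c_j-1)Y_j(\theta)$. In these coordinates the old covariance is at least $(b^4/4)\boldsymbol I$. Whitening once more and applying (10) bounds the error of the step by

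$$2\delta+8b^{-4}\Omega/\sqrt T .$$

This is at most $3\delta$ for $T=\lceil2560\,b^{-16}Mm/\delta^2\rceil$. With this choice,

$$\|\boldsymbol c\|_0\le m^3\exp\big(O(I/\delta+\log(2/\delta))\big).$$

Iterating from $m=d_y$ gives (4), with total error $3L\delta=\varepsilon$. All supports were chosen deterministically. □

## Appendix C. Proof of Proposition 2

Fix layer $i$, normalize as in (11), and let $\delta=\varepsilon/(12L)$. Put $\pi_j=\min\{1,m\kappa_j/\delta^2\}$. Keep every neuron with $\pi_j=1$, drawing its noise once.

Let $J$ be the set of remaining neurons. For $j\in J$, replace the output by $\chi_ja_j/\pi_j+g_j$, where $\chi_j\sim\mathrm{Bernoulli}(\pi_j)$ and $g_j\sim\mathcal N(0,1)$ are independent. If $\pi_j=0$, then $a_j=0$ almost surely and we omit the first term. Since $a_j$ is affine in the activation, this replacement has the form required in Appendix A.

Change coordinates on the span of $\{\boldsymbol w_j\}_{j\in J}$ so that the matrix $\boldsymbol V$ with these columns satisfies $\boldsymbol V\boldsymbol V^\top=\boldsymbol I$. Then $\sum_{j\in J}\|\boldsymbol w_j\|^2\le m$. Given $\boldsymbol h_{i-1}$ and the $\chi_j$, the new contribution of $J$ is Gaussian with identity covariance. The old contribution differs from it in mean and covariance by

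$$\boldsymbol d=\sum_{j\in J}(1-\chi_j/\pi_j)a_j\boldsymbol w_j,\qquad\boldsymbol E=2\boldsymbol V\boldsymbol G\boldsymbol V^\top+\boldsymbol V\boldsymbol G^2\boldsymbol V^\top,$$

where $\boldsymbol G=\mathrm{diag}(s_j-1)$.

With $\eta=\|\boldsymbol V\boldsymbol G\|_F$, we have $\|\boldsymbol E\|_F\le2\eta+\eta^2$. The total variation distance is thus at most $2\|\boldsymbol d\|+6\eta$, by (10) when $\eta\le1$ and trivially otherwise. By (11) and the choice of $\pi_j$,

$$\mathbb E\|\boldsymbol d\|^2\le\sum_{j\in J,\,\pi_j>0}\frac{2\kappa_j}{\pi_j}\|\boldsymbol w_j\|^2\le2\delta^2,\qquad\mathbb E\eta^2\le\sum_{j\in J}2\kappa_j\|\boldsymbol w_j\|^2\le2\delta^2 .$$

Each step therefore has error at most $8\sqrt2\,\delta\le\varepsilon/L$.

Let $N_i$ be the number of neurons kept in layer $i$, with $N_{L+1}=d_y$, and put $x_i=\sum_j\kappa_{i,j}/\delta^2$. Then $\mathbb EN_i\le x_i\,\mathbb EN_{i+1}$, so $\mathbb EN\le d_y\prod_i(1+x_i)$. The arithmetic–geometric mean inequality gives (5). □

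## Appendix D. Proofs of Lemma 5 and Proposition 4

**Construction.** Set $z_j=0$ whenever $\boldsymbol w_j=0$, and discard these indices. After restricting to the span and changing coordinates, we may assume that $\sum_j\boldsymbol w_j\boldsymbol w_j^\top=\boldsymbol I_m$. Start with $\boldsymbol B_0=\boldsymbol I/2$. For $j=1,\dots,n$, define

$$\boldsymbol B_j^+=\boldsymbol B_{j-1}+\tfrac12\boldsymbol w_j\boldsymbol w_j^\top,\qquad\ell_j=\boldsymbol w_j^\top(\boldsymbol B_j^+)^{-1}\boldsymbol w_j\in(0,2).$$

Run a fresh Brownian motion from $v_j$ until it hits zero or until time $1/(2\ell_j)$, whichever comes first. Let $T_j$ be the stopping time and $z_j$ the final position, and put

$$\boldsymbol B_j=\boldsymbol B_j^+-T_j\boldsymbol w_j\boldsymbol w_j^\top .$$

Since $t_j:=\ell_jT_j\le1/2$, we have $\boldsymbol B_j\succeq\boldsymbol B_j^+/2\succ0$, so the construction can continue. At the end, $\boldsymbol B_n=\boldsymbol I-\sum_jT_j\boldsymbol w_j\boldsymbol w_j^\top$. Given all the paths, draw $\boldsymbol\zeta\sim\mathcal N(\boldsymbol 0,\boldsymbol B_n)$. Below, $\mathbb E_j$ denotes expectation given the first $j-1$ steps.

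**Exactness.** Fix $\boldsymbol s$ and $\boldsymbol\xi\in\mathbb R^m$, and let $\lambda_j=s_j\boldsymbol\xi^\top\boldsymbol w_j$. Since $s_j^2=1$, the characteristic function of the left side of (9) at $\boldsymbol\xi$ equals

$$e^{-\|\boldsymbol\xi\|^2/2}\ \mathbb E\prod_j\exp\big(\mathrm i\lambda_jz_j+\lambda_j^2T_j/2\big).$$

All partial products are bounded, because $\sum_j\lambda_j^2T_j\le\|\boldsymbol\xi\|^2$. Given the earlier steps, $T_j$ is a bounded stopping time. Optional stopping therefore shows that $\mathbb E_j$ of the $j$-th factor is $e^{\mathrm i\lambda_jv_j}$. Removing the factors from last to first proves (9).

**Sparsity.** Let $X_j=\log(1-\ell_j/2)-\log(1-t_j)$. By the matrix determinant lemma and $\boldsymbol B_n\preceq\boldsymbol I$,

$$\sum_jX_j=\log\det\boldsymbol B_0-\log\det\boldsymbol B_n\ge-m\log2. \tag{14}$$

Let $\chi_j=1\{z_j\ne0\}$. By the reflection principle, Brownian motion from $v_j$ avoids zero up to time $\tau$ with probability at most $|v_j|\sqrt{2/(\pi\tau)}$. Evaluating this bound at $1/(2\ell_j)$, and also integrating it up to that time, gives

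$$\mathbb E_j\chi_j\le p_j,\qquad\mathbb E_jt_j\le p_j,\qquad\text{where }p_j=2|v_j|\sqrt{\ell_j/\pi}.$$

Now $X_j\le-\ell_j/2+2t_j\log2$. Maximizing over $\ell_j$ yields

$$\mathbb E_j[\chi_j+X_j/2]\le(1+\log2)p_j-\ell_j/4\le\tfrac4\pi(1+\log2)^2v_j^2\le3.7v_j^2 .$$

The same expectation is also at most $1+\frac12\log2\le1.35$. For all $\alpha\ge0$ we have $\min\{3.7\alpha,1.35\}\le4.5\log(1+\alpha)$; by concavity it suffices to check the point where the two branches meet. Summing over $j$ and using (14) gives $\mathbb E\|\boldsymbol z\|_0\le4.5K+0.35m$.

For the exponential moment, note that $4^{\chi_j}/(1-t_j)\le1+2t_j+6\chi_j\le8$. Therefore

$$\log\mathbb E_j\big[4^{\chi_j}e^{X_j}\big]\le\min\{8p_j-\ell_j/2,\ \log8\}\le\min\{41v_j^2,\ 2.1\}\le45\log(1+v_j^2).$$

By (14), $4^{\|\boldsymbol z\|_0}\le2^m\prod_j4^{\chi_j}e^{X_j}$. Taking expectations from the last factor to the first proves Lemma 5. □

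**Networks.** We prove slightly more than Proposition 4. Suppose that each neuron either belongs to a designated set $H$ or has conditional law $\mathcal N(\mu s,\sigma^2)$, with $\sigma>0$ and activation $s\in\{-1,1\}$. Let $K_i$ be the sum of $\log(1+\mu^2/\sigma^2)$ over neurons of the second kind in layer $i$.

In the backward replacement, keep the neurons of $H$ and draw their noise once. Apply Lemma 5 to the others, with columns $\sigma_j\boldsymbol w_j$ and $v_j=\mu_j/\sigma_j$. Every step is exact. Writing $H_i$ for the part of $H$ in layer $i$,

$$\mathbb EN_i\le|H_i|+4.5K_i+0.35\,\mathbb EN_{i+1},\qquad N_{L+1}=d_y .$$

Summing over $i$ and rearranging gives

$$\mathbb EN\le2|H|+7\sum_iK_i+d_y. \tag{15}$$

Under the assumptions of Proposition 4 we may take $H$ empty, which gives the first bound in (8). For the second, put $Z_i=4^{N_i}2^{N_{i+1}+\dots+N_L}$ and $Z_{L+1}=2^{d_y}$. Lemma 5 gives $\mathbb EZ_i\le e^{45K_i}\mathbb EZ_{i+1}$, and $2^N\le Z_1$. □

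## Appendix E. Proofs of Proposition 3 and Corollary 6

Let $H$ consist of the neurons with $c_{i,j}>1/50$, so that $2|H|\le100\sum_H\min\{1,c_{i,j}\}$. We convert every other neuron into $\pm1$ neurons and then apply (15). Fix one such neuron, with cutoff $c$. Normalize it as in (11), and put $\delta=\sqrt{2c}\le1/5$.

**Clipping.** Let $\bar a$ be $a$ clipped to $[-\delta,\delta]$, and let $\bar s$ be $s$ clipped to $[1-\delta,1+\delta]$. By (11), clipping changes nothing when $D\le c$. In all cases $s/\bar s$ lies between $1$ and $s$, so

$$\mathbb{KL}\big[\mathcal N(a,s^2)\,\|\,\mathcal N(\bar a,\bar s^2)\big]=\frac{(a-\bar a)^2}{2\bar s^2}+\frac{\phi(s/\bar s)}2\le2D .$$

By the chain rule, the divergence of the original network from the clipped one, averaged over $\boldsymbol x$, is at most $2\Delta$. Pinsker's inequality bounds the error by $\sqrt\Delta$. If $c_{i,j}=\sup_uD_{i,j}(u)$ for every neuron, the two networks agree on every input. The remaining steps are exact.

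**Dithering.** Let $U$ be uniform on $[0,1]$. Independently, let $\Lambda$ be $2\delta$ times the length of a standard Gaussian vector in $\mathbb R^3$. Define the nondecreasing step function

$$Q(y)=\Lambda\big(\lfloor y/\Lambda+U\rfloor-U+\tfrac12\big).$$

For fixed $y$ and $\Lambda$, the difference $Q(y)-y$ is uniform on $[-\Lambda/2,\Lambda/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so $Q(y)\sim\mathcal N(y,\delta^2)$. When $\delta=0$, take $Q$ to be the identity.

Put $\tau^2=1/3-2\delta^2\ge1/4$ and $e(t)=(\bar s(t)^2-1/3)^{1/2}$. The function $e$ is nondecreasing in $|t|$, and its range has length at most $3\delta$. Take independent copies $Q_1,Q_2$ of $Q$ and independent standard Gaussians $\omega,g$. For every $t$,

$$Q_1(\bar a(t))+Q_2(\omega e(t))+\tau g\ \sim\ \mathcal N(\bar a(t),\bar s(t)^2). \tag{16}$$

**Splitting.** Condition on $Q_1$, $Q_2$, and $\omega$. The first two terms of (16) take finitely many values and are monotone in $t$ and in $|t|$, respectively. Their sum is therefore a constant plus a finite sum $\sum_k\beta_kS_k(t)$, where each $S_k$ is the $\pm1$ indicator of a half-line and each $\beta_k\ne0$. Adding up the jumps gives

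$$2\beta:=2\sum_k|\beta_k|\ \le\ V:=(2\delta+\Lambda_1)+2(3\delta|\omega|+\Lambda_2).$$

Since $\mathbb E\Lambda^2=12\delta^2$, Minkowski's inequality gives $\mathbb EV^2\le(19\delta)^2=722c$.

Absorb the constant into the next biases. Replace the neuron by thresholded copies with outputs $\beta_kS_k(t)+\tau_kg_k$, where the $g_k$ are independent standard Gaussians and $\tau_k^2=\tau^2|\beta_k|/\beta$. If $\beta=0$, use one copy with zero mean and variance $\tau^2$. Together with the constant, the copies sum to a variable with the conditional law of (16). Their total penalty is

$$\sum_k\log(1+\beta_k^2/\tau_k^2)\le\beta^2/\tau^2\le V^2 .$$

Do this independently for all neurons outside $H$, apply (15), and average over the conditioning. This proves (6) and (7) with $C=5100$. □

**Corollary 6(a).** With the optimal centered reference, $2D=\log(1+\alpha)+\phi(r)$, where $r=|f|/\sqrt{\mathbb Ef^2}$. The expectations of $\phi(r)$ sum to $\Psi$. Take $c=\log(1+\alpha)$. On the event $D>c$ we have $D\le\phi(r)$, so $\Delta\le\Psi$.

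**Corollary 6(b).** Let $\lambda=2\log(2+2A\mathcal K/\varepsilon^2)>1$. Take $c=\lambda A\kappa$ if $\kappa<1$, and $c=\infty$ otherwise. In both cases $\min\{1,c\}\le\lambda A\kappa$. If $\mathbb Ee^X\le2$, then $\mathbb E[X;X>\lambda]\le2\lambda e^{-\lambda}\le2e^{-\lambda/2}$. Applying this to $X=D/(A\kappa)$ gives $\Delta\le2A\mathcal Ke^{-\lambda/2}\le\varepsilon^2$. □

## Appendix F. Proof of Proposition 7

Parts (a) and (b) use the same data. Place $2n$ equally spaced points on the unit circle, labeled alternately positive and negative. With probability $\rho$, the input is a uniformly chosen one of them. Otherwise it is the origin, labeled negative. The first layer has one two-valued threshold neuron for each positive point, active on that point alone.

Group the $2n$ points into $n$ adjacent pairs. A half-plane separates at most two of these pairs. A deterministic network misclassifies one point of every pair that its first layer does not separate. Hence any simulation, followed by any decision rule, has classification error at least

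$$\tfrac\rho2\,(1-2\,\mathbb EN/n). \tag{17}$$

This remains true if all weights are retrained, as long as the first layer consists of threshold units.

**(a)** Take $\rho=8\varepsilon$, and let $2n$ be the largest even integer not exceeding $e^{B/(16\varepsilon)}$. Use sign activations with $\mu=1$. Pass $\sum_jh_{1,j}+n-1$ through a chain of $L-1$ single sign neurons, and classify by the sign of the output. For small enough $\sigma$, the error is at most $\varepsilon$.

The first layer carries at most $H(\boldsymbol x)\le\log2+\rho\log(2n)$ nats, and each later layer at most $\log2$. So $\mathcal I\le L\log2+B/2\le B$. An $\varepsilon$-simulation has error at most $2\varepsilon$, and (17) gives $\mathbb EN\ge n/4\ge e^{B/(16\varepsilon)}/16$.

**(b)** Take $\rho=1$ and $n=r^L$. Arrange the network as a complete $r$-ary tree whose root is the output. The preactivation of each non-leaf node is the sum of its children. Set $\mu=0$, $\sigma=1$, and $q=\mathcal N(0,1)$ throughout, and put

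$$t^2=2r\log(200n^2),\qquad M=100Lt .$$

A non-leaf node is active when its preactivation exceeds $t$ in absolute value. Active hidden neurons have $f=M$, and inactive ones have $f=1$. Predict a positive label when the root is active.

A node with no active child becomes active with probability at most $2e^{-t^2/(2r)}$. There are at most $n$ non-leaf nodes, so the probability of any such false alarm is at most $1/(100n)$. A node with an active child stays inactive with probability at most $t/M$. The classification error is thus at most $1/50$.

Without false alarms, at most $L$ of the at most $2n$ hidden neurons are active. The expected number of active hidden neurons is therefore at most $L+1$. Since $D=0$ for inactive neurons and $D\le M^2/2$ for active ones,

$$\mathcal K\le(L+1)M^2/2=O(L^4r\log r).$$

A $\frac15$-simulation has error below $1/4$, and (17) gives $\mathbb EN\ge n/4$.

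**(c)** Let $\boldsymbol x$ be uniform on $\{-1,1\}^n$, labeled by majority. Use $h_j=(3+g_j)\,\mathrm{sign}(x_j)$, with output $\sum_jh_j$. By the central limit theorem, the error of the sign of the output tends to $\arctan(1/3)/\pi<0.11$.

A thresholded subnetwork with $N\le n/2$ reads at most $n/2$ coordinates. The best predictor from these is the sign of their sum, whose error is at least $1/4-o(1)$. If $\mathbb EN<n/4$, then $N\le n/2$ with probability at least $1/2$, and the simulation has error at least $1/8-o(1)$. For large $n$ this exceeds $0.11+0.01$, a contradiction. □
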